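# Interpolation of Convex Scattered Data in R³ by a Minimum Norm Network Lying on a Convex Surface

Claude

*Autonomous unpublished manuscript*

For data in strictly convex position and $1<p<\infty$, we characterize the smooth interpolating curve network whose second derivative has least $L^p$-norm among those lying on a convex surface differentiable at the data points. The theorem contains the result of Andersson, Elfving, Iliev, and Vlachkova on edge convex networks, as well as its $L^p$ version. We also determine exactly which smooth networks extend to convex $C^1$-functions. Convex $C^1$-interpolants come arbitrarily close to the minimum norm, but they need not attain it.

## 1. INTRODUCTION

Nielson [9] interpolates data $(V_i,z_i)\in R^2\times R$, $i=1,\dots,n$, in three stages. The points $V_i$ are triangulated, a smooth network $F$ of curves over the edges is chosen to minimize $\int (F'')^2$, and the triangles are filled in.

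Andersson, Elfving, Iliev, and Vlachkova [1] added the requirement that every curve be convex. Their main theorem states that, for strictly convex data, the minimizer is unique and satisfies
$$F''=\Big(\sum\alpha_{is}B_{is}\Big)_+,$$
where the $B_{is}$ are certain edgewise linear functions. This parallels the univariate theory in [8]. Vlachkova analysed a Newton method for the coefficients [11], extended the theorem to $1<p<\infty$ [12], and proved existence and a sufficient optimality condition for $p=\infty$ [13].

All these results give convexity along the edges only. Extending the network to a convex $C^1$-function is singled out as an important and difficult problem in [1, Remark 1.1], where it is suggested that an extension may fail to exist. A possible lack of global convexity is also noted in [13]. Convex interpolants of finite data are constructed in [4, 5], without minimization of the network norm.

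Here we strengthen the theorem of [1] from convex curves to convex surfaces. In Section 2 we show that a smooth edge convex network lies on a convex surface differentiable at the vertices exactly when certain local second differences $\Delta_\omega F$ are nonnegative. We then give a necessary and sufficient condition for a convex $C^1$-extension. Azagra and Mudarra [2] solved that problem when the full gradient is prescribed. On a network the transversal derivative is missing, and our task is to construct it.

The main result, Theorem 3.1, is in Section 3. Let $1<p<\infty$ and $1/p+1/q=1$, and let the data be in strictly convex position. If any closed family of the inequalities $\Delta_\omega F\geqslant0$ is added to edge convexity, the unique minimizer has the form
$$F''=\Big(\sum\alpha_{is}B_{is}+\int M_\omega\,d\mu(\omega)\Big)_+^{q-1}.$$
Here the $M_\omega$ are linear splines and $\mu$ is a measure on the active constraints. The empty family gives the characterizations in [1, 12], and the full family gives the optimal network on a convex surface.

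Multiplier measures for convexity constraints are known for first order functionals on a domain [3, 10]. The difficulty in our setting is that the functionals $\Delta_\omega$ are in general not uniformly bounded near the vertices. Being infinite in number, they are also outside the scope of the theorem from [6] used in [1].

We close with two examples. The first confirms, with four points, that the edge convex minimizer may have no convex extension. The second shows that an optimal convex $C^1$-interpolant need not exist.

## 2. THE CONVEX EXTENSION PROBLEM

Fix a triangulation of $D=\operatorname{conv}\{V_1,\dots,V_n\}$ with vertices $V_i$, and let $E$ be the union of its edges. The edge $e_{ij}$ from $V_i$ to $V_j$ has length $\ell_{ij}$ and unit direction $\hat e_{ij}$. A *network* is a function $F:E\to R$, and we put $f_{ij}(t)=F(V_i+t\hat e_{ij})$.

The network is *edge convex* if all $f_{ij}$ are convex. It is *smooth* if $f_{ij}\in C^1[0,\ell_{ij}]$ and there are vectors $g_i$ with $f_{ij}'(0)=g_i\cdot\hat e_{ij}$ for all edges. Its tangent plane at $V_i$ is then
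$$L_i(x)=F(V_i)+g_i\cdot(x-V_i).$$
A *support* of $F$ is an affine function $L$ with $L\leqslant F$ on $E$. It *touches* at $x\in E$ if $L(x)=F(x)$.

DEFINITION 2.1. A triple $(a,b,c)$ is a *crossing chord* if $b$ is an interior point of the common edge $e$ of two triangles $T$ and $T'$, $a\in\partial T\setminus e$, $c\in\partial T'\setminus e$, and $b$ lies on the segment $[a,c]$. A *vertex chord* is a triple $(V_i,V_i,c)$ with $c$ on the side opposite $V_i$ in some triangle. The set $\Omega$ of *chords* is the closure in $E^3$ of these two families, with the triples having $a=c$ removed.

Two points of a chord can coincide only at a vertex. For $\omega=(a,b,c)\in\Omega$ put $\rho=\rho(\omega)=|c-a|$ and $v=(c-a)/\rho$. For smooth $F$ define
$$\Delta_\omega F=\frac{[b,c]F-[a,b]F}{\rho},\qquad [x,y]F=\frac{F(y)-F(x)}{|y-x|},\qquad [V_i,V_i]F=g_i\cdot v .$$

On a general set, convexity along lines does not guarantee a convex extension, cf. [14]. For networks we have the following result.

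THEOREM 2.1. *For a smooth network $F$ the following are equivalent.*

(a) *$F$ is edge convex and $\Delta_\omega F\geqslant0$ for all $\omega\in\Omega$.*

(b) *Every $L_i$ is a support, and at every point of $E$ some support touches.*

(c) *$F$ is the restriction of a convex function on $D$ which is differentiable, relative to $D$, at every $V_i$.*

A network with these properties will be called *convex*.

We first fix some notation for an edge $e=e_{ij}$ of a smooth edge convex network. Choose Cartesian coordinates $(t,h)$ with $V_i=(0,0)$ and $V_j=(\ell,0)$. Put $f=f_{ij}$, $\sigma_0=f'(0)$, and $\sigma_1=f'(\ell)$. For $\sigma\in[\sigma_0,\sigma_1]$ let $\lambda_\sigma$ be the tangent line of $f$ with slope $\sigma$, regarded as a function on $R^2$ independent of $h$. It depends continuously on $\sigma$. If $\sigma_0<\sigma<\sigma_1$, then on the line $h=0$
$$\lambda_\sigma<L_i\quad\text{for }t\leqslant0,\qquad \lambda_\sigma<L_j\quad\text{for }t\geqslant\ell. \tag{2.1}$$

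Let $\Gamma^\pm=\partial T^\pm\setminus e$, where $T^\pm$ is the triangle on $e$ in the half-plane $\pm h\geqslant0$. If there is no such triangle, $\Gamma^\pm$ is empty. For $\sigma_0<\sigma<\sigma_1$ define
$$\nu^+(\sigma)=\inf_{\Gamma^+}\frac{F-\lambda_\sigma}{h},\qquad \nu^-(\sigma)=\sup_{\Gamma^-}\frac{F-\lambda_\sigma}{h}.$$
By (2.1) the quotients tend to $+\infty$ and $-\infty$, respectively, at $V_i$ and $V_j$, locally uniformly in $\sigma$. Hence $\nu^\pm$ is finite and continuous, unless $\Gamma^\pm$ is empty, in which case $\nu^\pm\equiv\pm\infty$.

*Proof of Theorem* 2.1. Assume (a). For $x\in E$ let $E_x$ be the union of the boundaries of the triangles containing $x$. Call an affine function $L$ a *local support at $x$* if $L(x)=F(x)$ and $L\leqslant F$ on $E_x$. Edge convexity and the inequalities for vertex chords show that $L_i$ is a local support at $V_i$.

Next let $x$ be interior to $e=e_{ij}$, and let $\sigma$ be the slope of $f$ there. If $\sigma$ equals $\sigma_0$ or $\sigma_1$, then $L_i$ or $L_j$ is a local support at $x$. Otherwise take $a\in\Gamma^+$ and $c\in\Gamma^-$, and let $b=\theta a+(1-\theta)c$ satisfy $h(b)=0$. We claim that
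$$\theta F(a)+(1-\theta)F(c)\geqslant\lambda_\sigma(b).$$
If $0<t(b)<\ell$, then $(a,b,c)$ is a crossing chord, so the left side is at least $F(b)\geqslant\lambda_\sigma(b)$. In the remaining cases we use (2.1), since the left side is at least $L_i(b)$ and at least $L_j(b)$. This proves the claim.

Subtracting $\lambda_\sigma(b)$ and dividing by $\theta h(a)=-(1-\theta)h(c)$, we obtain $\nu^-(\sigma)\leqslant\nu^+(\sigma)$. This inequality is trivial for a boundary edge. For any real $\nu$ between the two values, $\lambda_\sigma+\nu h$ is a local support at $x$. Thus local supports exist everywhere.

Now let $L$ be a local support at $x$, and let $y\in E$, $y\ne x$. Since $D$ is convex, we can subdivide $[x,y]$ by distinct points $x=x_0,\dots,x_m=y$ of $E$ so that neighbouring points lie on a common triangle. The local supports at $x_1,\dots,x_{m-1}$ show that the slopes $[x_k,x_{k+1}]F$ are nondecreasing. The first of them is at least the slope of $L$ in this direction. Hence $F(y)\geqslant L(y)$. So every local support is a support, and (b) holds.

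Assume (b), and let $u$ be the supremum of all supports. It is finite and convex on $D$, equals $F$ on $E$, and majorizes each $L_i$. A point $x\in D$ near $V_i$ is the midpoint of two points on edges at $V_i$, both at distance $O(|x-V_i|)$ from $V_i$. Therefore $0\leqslant u(x)-L_i(x)=o(|x-V_i|)$, which gives (c).

Finally, (c) implies (a), since $\Delta_\omega F$ is then a second divided difference of a univariate convex function. ∎

The proof also shows that, for convex $F$ and $\sigma_0<\sigma<\sigma_1$, the supports touching at a point of $e$ where $f'=\sigma$ are precisely
$$\lambda_\sigma+\nu h,\qquad \nu^-(\sigma)\leqslant\nu\leqslant\nu^+(\sigma). \tag{2.2}$$

DEFINITION 2.2. A support of a convex network is *rigid* if it is one of the $L_i$, or if it is the only support touching at some point of $E$.

THEOREM 2.2. *A smooth network extends to a convex function in $C^1(R^2)$ if and only if it is convex and no two different rigid supports touch at the same point.*

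We use the following theorem of Azagra and Mudarra [2]. *Let $Z\subset R^2$ be compact, and let $F:Z\to R$ and $g:Z\to R^2$ be continuous. Suppose that $F(y)\geqslant F(x)+g(x)\cdot(y-x)$ for all $x,y\in Z$, with equality only if $g(x)=g(y)$. Then there is a convex $u\in C^1(R^2)$ with $u=F$ and $\nabla u=g$ on $Z$.*

*Proof of Theorem* 2.2. If $u$ is a convex $C^1$-extension, then $F$ is convex and every rigid support is a tangent plane of $u$. If such a plane touches at $x$, it is the tangent plane of $u$ at $x$. This proves necessity.

For sufficiency we construct a compact family $\mathcal L$ of supports such that exactly one member touches at each $x\in E$. The map from $x$ to that member then has a closed graph, and so is continuous. The gradients $g(x)$ of these members satisfy the hypotheses of the quoted theorem, which gives the extension.

Fix an edge $e=e_{ij}$ with $\sigma_0<\sigma_1$. We first show that
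$$\limsup_{\sigma\downarrow\sigma_0}\nu^-(\sigma)\leqslant\frac{\partial L_i}{\partial h}\leqslant\liminf_{\sigma\downarrow\sigma_0}\nu^+(\sigma). \tag{2.3}$$
After subtracting $L_i$ we have $F\geqslant0$, $\sigma_0=0$, $F(V_j)>0$, and $\lambda_\sigma\leqslant\sigma t$. For small $\sigma$, the inequality $F\geqslant\lambda_\sigma$ holds in a fixed neighbourhood of $V_j$. On the rest of $\Gamma^\pm$ we have $|t|\leqslant C|h|$, and hence $F-\lambda_\sigma\geqslant-C\sigma|h|$. Thus $\nu^+(\sigma)\geqslant-C\sigma$ and $\nu^-(\sigma)\leqslant C\sigma$, proving (2.3). The same argument applies at $\sigma_1$, with $L_j$.

The rigid supports are the $L_i$ and those planes (2.2), over all edges, for which $\nu^-(\sigma)=\nu^+(\sigma)$. By (2.3) and the continuity of $\nu^\pm$, they form a compact set.

For our fixed edge, let $S$ be the set of $\sigma\in[\sigma_0,\sigma_1]$ for which some plane $\lambda_\sigma+\nu h$ is a rigid support. Its rigidity may come from any point of $E$. The set $S$ is compact and contains $\sigma_0$ and $\sigma_1$. By hypothesis $\nu=\nu(\sigma)$ is unique for $\sigma\in S$, and by compactness it is continuous on $S$. Outside $S$ we have $\nu^-<\nu^+$.

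Extend $\nu$ continuously to $[\sigma_0,\sigma_1]$. At each interior $\sigma$, replace the value of this extension by the nearest point of $[\nu^-(\sigma),\nu^+(\sigma)]$. The resulting function $\tilde\nu$ is continuous by (2.3), and equals $\nu$ on $S$. For $\sigma\notin S$ put $d=\operatorname{dist}(\sigma,S)$ and
$$\nu(\sigma)=\tfrac12\big(\max\{\nu^-,\tilde\nu-d\}+\min\{\nu^+,\tilde\nu+d\}\big).$$
Since $|\nu-\tilde\nu|\leqslant d$, the function $\nu$ is continuous on $[\sigma_0,\sigma_1]$. Moreover $\nu^-<\nu<\nu^+$ outside $S$.

Let $\mathcal L$ consist of the rigid supports and the planes $\lambda_\sigma+\nu(\sigma)h$ for all edges on which $F$ is not linear. This is a compact family of supports, and at each point of $E$ one of them touches.

Suppose that two members touch at $x$. If both are rigid, they coincide. Otherwise one of them is $\lambda_\sigma+\nu(\sigma)h$ for some edge $e$ and some $\sigma\notin S$. It remains a support when $\nu(\sigma)$ is changed slightly in either direction, so $h(x)=0$. By (2.1), $x$ is interior to $e$. The other member therefore also has the form $\lambda_\sigma+\nu h$, and it is not rigid because $\sigma\notin S$. By the argument just given it was constructed from the same edge $e$, so the two members coincide. ∎

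## 3. THE GLOBALLY CONSTRAINED MINIMIZATION PROBLEM

DEFINITION 3.1. The data are in *strictly convex position* if for each $i$ there is an affine function $A_i$ with $A_i(V_i)=z_i$ and $A_i(V_j)<z_j$ for $j\neq i$.

This condition does not involve the triangulation. It holds for samples of any strictly convex function on $R^2$. It also holds for the strictly convex data of [1], whose piecewise linear interpolant is convex with a gradient jump across every interior edge (see the proof of [1, Lemma 3.1]).

Let $1<p<\infty$ and $1/p+1/q=1$. Derivatives and integrals on $E$ are taken with respect to arc length, and $\langle G,W\rangle=\int_EGW$. Let $C_p(E)$ be the set of smooth networks with $F(V_i)=z_i$, absolutely continuous $f_{ij}'$, and $F''\in L^p(E)$. The corresponding space for zero data is $C_p^0(E)$, a notation we also use for $p=1$.

Let $\mathcal B$ be the space of families $\beta=\{\beta_{ij}\}$ of linear functions on the edges, parametrized like the $f_{ij}$, such that
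$$\sum_j\beta_{ij}(0)\,\hat e_{ij}=0\qquad\text{at every vertex }V_i. \tag{3.1}$$
The basic networks $B_{is}$ of [1] form a basis of $\mathcal B$. By [1, Lemma 2.2], an interpolating network with absolutely continuous $f'_{ij}$ is smooth if and only if $\langle F'',B_{is}\rangle=d_{is}$ for all $i,s$, where the numbers $d_{is}$ depend linearly on the data. The proof is an integration by parts, valid for $F''\in L^1(E)$. In particular, $H\mapsto H''$ maps $C_p^0(E)$ bijectively onto the annihilator of $\mathcal B$ in $L^p(E)$.

For $H\in C_1^0(E)$ we have, on an edge of length $\ell$,
$$H(\tau)=-\int_0^\ell\min(t,\tau)\Big(1-\frac{\max(t,\tau)}{\ell}\Big)H''(t)\,dt,\qquad H'(0)=-\int_0^\ell\Big(1-\frac t\ell\Big)H''(t)\,dt .$$
Hence each chord $\omega=(a,b,c)$ has a Peano kernel $M_\omega$, with
$$\Delta_\omega H=\langle H'',M_\omega\rangle,\qquad H\in C_1^0(E). \tag{3.2}$$
We make it unique by requiring $M_\omega\perp\mathcal B$. On each edge it is a continuous linear spline, with knots only at $a,b,c$. By (3.2), the number $d_\omega=\langle F'',M_\omega\rangle-\Delta_\omega F$ is the same for all $F\in C_p(E)$.

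For a relatively closed set $\Sigma\subset\Omega$ consider the problem

$(\mathbf P_\Sigma)$ *Minimize $\|F''\|_p$ over $F\in C_p(E)$, subject to $F''\geqslant0$ and $\Delta_\omega F\geqslant0$ for all $\omega\in\Sigma$.*

Thus $(\mathbf P_\emptyset)$ is the edge convex problem of [1, 12]. By Theorem 2.1, $(\mathbf P_\Omega)$ is the problem for convex networks. We call a finite nonnegative Borel measure $\mu$ on $\Sigma$ *admissible* if $\int|M_\omega|\,d\mu(\omega)\in L^q(E)$.

THEOREM 3.1. *Let the data be in strictly convex position, let $1<p<\infty$, and let $\Sigma\subset\Omega$ be relatively closed. Then $(\mathbf P_\Sigma)$ has a unique solution $F$, and*
$$F''=W_+^{q-1},\qquad W=\sum_{i,s}\alpha_{is}B_{is}+\int_\Sigma M_\omega\,d\mu(\omega), \tag{3.3}$$
*where the real numbers $\alpha_{is}$ and the admissible measure $\mu$ satisfy*
$$\begin{aligned}\langle W_+^{q-1},B_{is}\rangle&=d_{is}&&\text{for all }i,s,\\ \langle W_+^{q-1},M_\omega\rangle&\geqslant d_\omega&&\text{for all }\omega\in\Sigma,\text{ with equality }\mu\text{-a.e.}\end{aligned} \tag{3.4}$$
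*Conversely, every solution of* (3.4) *with admissible $\mu$ gives $F''$ through* (3.3). *Moreover, $F''$ is continuous in the interior of every edge.*

*If $\Sigma_1\subset\Sigma_2\subset\cdots$ are finite subsets of $\Sigma$ with dense union, then the solutions $F_k$ of $(\mathbf P_{\Sigma_k})$ satisfy $\|F_k''-F''\|_p\to0$.*

The proof rests on four lemmas, in which the hypotheses of the theorem are in force. Constants $C$ and $K$ depend only on the triangulation, the data, and $p$. The first lemma repeats the construction in [1, Lemma 3.1].

LEMMA 3.1. *There are $\kappa>0$ and $\psi\in C^\infty(R^2)$ such that $\psi(V_i)=z_i$ and $\psi-\kappa|x|^2$ is convex. In particular, $\psi''\geqslant2\kappa$ on $E$ and $\Delta_\omega\psi\geqslant\kappa$ on $\Omega$.*

*Proof.* For small $\kappa$, the function $Q=\max_i(A_i+\kappa|x-V_i|^2)$ agrees near $V_i$ with its $i$th term, and $Q-\kappa|x|^2$ is convex. Take $\psi=Q*\phi-\kappa\int|y|^2\phi(y)\,dy$, where $\phi$ is an even nonnegative mollifier with small support. ∎

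For $x\in E$ let $r(x)$ be the distance from $x$ to the nearer endpoint of its edge. Put $U(\delta)=\{x\in E:r(x)\leqslant\delta\}$. This set has length at most $C\delta$.

LEMMA 3.2. *For smooth $F$, the function $\omega\mapsto\Delta_\omega F$ is continuous. The map $\omega\mapsto M_\omega$ is continuous from $\Omega$ into $L^q(E)$, and*
$$|M_\omega|\leqslant C+C\rho^{-1}\chi_{U(K\rho)},\qquad\text{so that}\quad\|M_\omega\|_1\leqslant C. \tag{3.5}$$
*The constant $K$ can be chosen so that every chord lies in the disc of radius $K\rho$ about some vertex.*

*Proof.* If $x$ and $y$ lie on two edges meeting at $V_i$ at an angle $\theta\in(0,\pi]$, then
$$|x-V_i|+|y-V_i|\leqslant|x-y|/\sin(\theta/2).$$
Disjoint edges have positive distance. Hence there is $K_0\geqslant1$ such that any $x,y\in E$ are joined in $E$ by a path of length at most $K_0|x-y|$. Applying the displayed inequality to the points $a,b$ of crossing chords, and passing to limits, we may also assume that each chord lies within $K_0\rho$ of some vertex $V_i$. Put $K=K_0^2+K_0$.

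Let $H\in C_1^0(E)$, and let $R$ be $H$ minus its tangent plane at this vertex. Suppose first that $K\rho$ is less than half the length of the shortest edge. Then the paths from $b$ to $a$ and $c$ stay in the initial segments of length $K\rho$ of the edges at $V_i$. On these segments $|R'|\leqslant\int_{U(K\rho)}|H''|$, so
$$|\Delta_\omega H|=|\Delta_\omega R|\leqslant2K_0\rho^{-1}\int_{U(K\rho)}|H''|.$$
For the remaining chords $\rho$ is bounded below. Rolle's theorem gives $|H'|\leqslant\|H''\|_1$, and therefore $|\Delta_\omega H|\leqslant C\|H''\|_1$.

Any $G\in L^1(E)$ can be written as $H''+\beta$ with $H\in C_1^0(E)$, $\beta\in\mathcal B$, and $\|\beta\|_\infty\leqslant C\|G\|_1$. Consequently
$$|\langle G,M_\omega\rangle|=|\Delta_\omega H|\leqslant C\|G\|_1+C\rho^{-1}\int_{U(K\rho)}|G|,$$
which proves (3.5).

Continuity of $\Delta_\omega F$ needs checking only when two points of the chord, say $a$ and $b$, tend to a vertex $V_i$. In that case $|[a,b]F-g_i\cdot v|$ is at most $K_0$ times the supremum of $|(F-L_i)'|$ on a shrinking neighbourhood of $V_i$, and so tends to zero.

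This continuity is uniform over $H\in C_p^0(E)$ with $\|H''\|_p\leqslant1$, since the derivatives $H'$ are uniformly bounded and equicontinuous on each edge. The decomposition $G=H''+\beta$ and duality now give continuity of $M_\omega$ in $L^q(E)$. ∎

For finite $\Sigma$ we minimize a dual functional, a device familiar from the univariate problem, cf. [7, 8]. The point is to obtain bounds independent of $\Sigma$.

LEMMA 3.3. *For finite $\Sigma$, the system* (3.4) *has a solution with*
$$\|W_+\|_q+\|W\|_1+\mu(\Sigma)+\sum|\alpha_{is}|\leqslant C. \tag{3.6}$$

*Proof.* For real $\alpha_{is}$ and weights $\mu_\omega\geqslant0$, define $W$ by (3.3) and put
$$\Phi(\alpha,\mu)=\frac1q\|W_+\|_q^q-\langle W,\psi''\rangle+\sum_{\omega\in\Sigma}\mu_\omega\Delta_\omega\psi .$$
With $W_-=W_+-W$, Lemma 3.1 gives
$$\Phi\geqslant\frac1q\|W_+\|_q^q-\|W_+\|_q\|\psi''\|_p+2\kappa\|W_-\|_1+\kappa\mu(\Sigma).$$
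On the set $\{\Phi\leqslant0\}$, which contains the origin, this bounds $\|W_+\|_q$, $\|W_-\|_1$, and $\mu(\Sigma)$. By (3.5) it also bounds $\|\sum\alpha_{is}B_{is}\|_1$, and hence $\alpha$. Thus (3.6) holds on this set, and the $C^1$-function $\Phi$ attains its minimum there.

At the minimum $\partial\Phi/\partial\alpha_{is}=0$, that is, $W_+^{q-1}-\psi''\perp\mathcal B$. Hence $W_+^{q-1}=F''$ for some $F\in C_p(E)$. Furthermore,
$$\partial\Phi/\partial\mu_\omega=\langle F''-\psi'',M_\omega\rangle+\Delta_\omega\psi=\Delta_\omega F$$
is nonnegative, and it vanishes if $\mu_\omega>0$. This is (3.4). ∎

The next estimate prevents the multipliers from concentrating at the vertices.

LEMMA 3.4. *The solution in Lemma* 3.3 *satisfies*
$$\mu\{\rho\leqslant\delta\}\leqslant C\delta+2\int_{U(K\delta)}W_+,\qquad\delta>0. \tag{3.7}$$

*Proof.* By (3.6) it suffices to consider small $\delta$. Take Huber's function, $\eta(t)=t^2$ for $0\leqslant t\leqslant K\delta$ and $\eta(t)=2K\delta t-K^2\delta^2$ for $t\geqslant K\delta$. Then
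$$Y(x)=\sum_i\eta(|x-V_i|)$$
is convex and has a Lipschitz gradient. Thus $\Delta_\omega Y\geqslant0$ for all chords. If $\rho\leqslant\delta$, the chord lies in a disc where one summand equals $|x-V_i|^2$, so $\Delta_\omega Y\geqslant1$.

Along an edge at $V_i$, the $i$th summand is linear beyond distance $K\delta$. Along any other edge its second derivative is $O(\delta)$. Therefore
$$0\leqslant Y''\leqslant2\chi_{U(K\delta)}+C\delta\quad\text{on }E.$$
Since $Y(V_i)=O(\delta)$, there is a polynomial $\pi$ with $\pi(V_i)=Y(V_i)$ whose second derivatives are $O(\delta)$ on $D$. Applying (3.2) to $Y-\pi$, we obtain
$$\mu\{\rho\leqslant\delta\}\leqslant\int\Delta_\omega Y\,d\mu=\langle W,Y''\rangle-\langle W,\pi''\rangle+\int\Delta_\omega\pi\,d\mu .$$
The first term on the right is at most $\langle W_+,Y''\rangle$. The other two are $O(\delta)$ by (3.6), and (3.7) follows. ∎

*Proof of Theorem* 3.1. The second derivatives of feasible networks form a closed convex subset of $L^p(E)$ containing $\psi''$. As $L^p(E)$ is uniformly convex, there is a unique solution.

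*Sufficiency.* Let $(\alpha,\mu)$ solve (3.4) with $\mu$ admissible. Then $W\in L^q(E)$, and (3.3) defines a feasible network $F$ with $(F'')^{p-1}=W_+$ and $\Delta_\omega F=0$ $\mu$-a.e. Let $\tilde F$ be feasible. Since $W_-F''=0$ and $\tilde F''\geqslant0$,
$$\langle(F'')^{p-1},\tilde F''-F''\rangle\geqslant\langle W,\tilde F''-F''\rangle=\int\Delta_\omega(\tilde F-F)\,d\mu\geqslant0 .$$
Admissibility justifies the use of Fubini's theorem here. By convexity of $\|\cdot\|_p^p$, the network $F$ is the solution.

*Approximation.* Let $F$ be the solution and let $\Sigma_k$ be as in the theorem. Clearly $\|F_k''\|_p\leqslant\|F''\|_p$. Any weak limit point of $(F_k'')$ comes from a network which is feasible for all $\Sigma_k$, and hence for $\Sigma$ by Lemma 3.2. By uniqueness this network is $F$. So $F_k''\to F''$ weakly and the norms converge, which implies strong convergence.

*Necessity.* Let $\alpha_k,\mu_k,W_k$ be given by Lemma 3.3 for $\Sigma_k$. By sufficiency, $(W_k)_+=(F_k'')^{p-1}$, and this tends to $w=(F'')^{p-1}$ in $L^q(E)$. Lemma 3.4 and Hölder's inequality give
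$$\mu_k\{\rho\leqslant\delta\}\leqslant C(\delta+\delta^{1/p}).$$
The sets $\{\omega\in\Sigma:\rho\geqslant\delta\}$ are compact, so the bounded sequence $(\mu_k)$ is tight. Along a subsequence, $\alpha_k\to\alpha$ and $\mu_k$ converges weakly to a finite measure $\mu$ on $\Sigma$. Define $W$ from $\alpha$ and $\mu$ as in (3.3).

The map $\omega\mapsto M_\omega$ is bounded and continuous into $L^1(E)$. On a compact set it is uniformly approximated by finite sums $\sum\phi_j(\omega)M_{\omega_j}$, where $\{\phi_j\}$ is a partition of unity. Together with tightness, this shows that $W_k\to W$ in $L^1(E)$. Hence $W_+=w$, which is (3.3).

By Lemma 3.2, $\Delta_\omega F_k\to\Delta_\omega F$ uniformly on compact sets. For each continuous $\phi$ with compact support in $\Sigma$, we therefore have
$$\int\phi\,\Delta_\omega F\,d\mu=\lim\int\phi\,\Delta_\omega F_k\,d\mu_k=0.$$
Thus $\Delta_\omega F=0$ $\mu$-a.e. Since $F$ is feasible, (3.4) holds.

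To prove admissibility, put $N(\delta)=\mu\{\rho<\delta\}$. Passing to the limit in (3.7) gives
$$N(\delta)\leqslant C\delta+2\int_{U(K\delta)}w.$$
Hardy's inequality, applied on each half of each edge, shows that $N(\delta)/\delta\in L^q(0,1)$. As $N$ is bounded, this function belongs to $L^q(0,\infty)$. By the adjoint Hardy inequality, so does
$$J(t)=\int_t^\infty\frac{N(\delta)}{\delta^2}\,d\delta\ \geqslant\int_{\{\rho\geqslant t\}}\frac{d\mu}{\rho}.$$
Now (3.5) yields
$$\int|M_\omega(x)|\,d\mu(\omega)\leqslant C+C\,J(r(x)/K),$$
and the right side is in $L^q(E)$.

Finally, on a compact subinterval of an open edge the functions $M_\omega$ are continuous and, by (3.5), uniformly bounded. By dominated convergence $W$ is continuous there, and hence so is $F''$. ∎

COROLLARY 3.1. *Let the data be in strictly convex position, let $1<p<\infty$, and let $F$ solve $(\mathbf P_\Omega)$. For $0<\varepsilon\leqslant1$ the network $F_\varepsilon=(1-\varepsilon)F+\varepsilon\psi$ extends to a convex function in $C^1(R^2)$. Consequently*
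$$\|F''\|_p=\inf\big\{\|(u|_E)''\|_p:\ u\in C^1(R^2)\text{ convex},\ u|_E\in C_p(E)\big\}. \tag{3.8}$$
*The infimum is attained if and only if no two different rigid supports of $F$ touch at the same point.*

*Proof.* For each $x\in E$ choose a support $L_x$ of $F$ touching at $x$, taking $L_i$ at $V_i$. Let $T_x$ be the tangent plane of $\psi$ at $x$. Then $(1-\varepsilon)L_x+\varepsilon T_x$ is a support of $F_\varepsilon$ which touches only at $x$. Every rigid support of $F_\varepsilon$ is one of these, so Theorem 2.2 applies.

Every competitor in (3.8) is feasible for $(\mathbf P_\Omega)$, and letting $\varepsilon\to0$ proves (3.8). The last assertion follows from the uniqueness of $F$ and Theorem 2.2. ∎

*Remark* 3.1. Some strictness of the data is needed. Suppose that five equally spaced collinear vertices, joined consecutively by edges, carry the values $2,1,0,1,2$. Then no smooth edge convex interpolant exists.

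Our first example shows that the integral term in (3.3) cannot be omitted.

EXAMPLE 3.1. Let $V_1V_3V_2V_4$ be a quadrilateral with all angles less than $\pi$, triangulated by the diagonal $e_{12}$. Use the coordinates $(t,h)$ of this edge, and write $h_k=h(V_k)$, with $h_4<0<h_3$. After subtraction of an affine function, strictly convex data in the sense of [1] satisfy $z_1=z_2=0$ and $z_4/h_4<z_3/h_3$.

For $i=1,2$ let $\gamma_i\in(z_4/h_4,z_3/h_3)$ be the unique solution of
$$\frac{h_3(z_3-\gamma_ih_3)^{p-1}}{|h_4|(z_4-\gamma_ih_4)^{p-1}}=\Big(\frac{\ell_{i3}}{\ell_{i4}}\Big)^{2p-1}. \tag{3.9}$$
Let $F$ be the interpolating network which vanishes on the diagonal and satisfies, for $i=1,2$ and $k=3,4$,
$$f_{ik}''=\xi_{ik}(1-t/\ell_{ik})^{q-1},\qquad \xi_{ik}=(q+1)(z_k-\gamma_ih_k)/\ell_{ik}^2.$$
It is smooth, with $L_i=\gamma_ih$ for $i=1,2$.

By (3.9), the vector $\sum_k\xi_{ik}^{p-1}\hat e_{ik}$ points from $V_i$ along the diagonal. Hence the functions $(f_{ik}'')^{p-1}$ are completed to an element of $\mathcal B$ by a negative linear function on the diagonal. By Theorem 3.1, $F$ solves $(\mathbf P_\emptyset)$.

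A convex extension of $F$ to $D$ would have a supporting plane $\gamma h$ at the midpoint of the diagonal. Comparing slopes on the four sides gives $\gamma_1=\gamma=\gamma_2$. By (3.9) this requires $\ell_{13}\ell_{24}=\ell_{14}\ell_{23}$. In particular, *on a rectangle which is not a square, the edge convex minimizer has no convex extension, for any strictly convex data in the sense of* [1] *and any $1<p<\infty$.*

EXAMPLE 3.2. We show that *the infimum* (3.8) *need not be attained.* Let $p=2$. Take the nine points $\{-1,0,1\}^2$ and triangulate the square by eight *spokes* from the origin $O$. Prescribe the value $0$ at $O$, the value $17$ at the corners, and $\zeta=17-\sqrt2/10$ at the midpoints of the sides. These data are in strictly convex position.

The solution $F_0$ of $(\mathbf P_\emptyset)$ has the symmetries of the square and is given by
$$\frac{d^2}{dt^2}F_0(t,0)=3\zeta(1-t),\qquad\frac{d^2}{dt^2}F_0(t,t)=216(1-6t)_+,$$
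$$\frac{d^2}{dt^2}F_0(1,t)=8100\big(t-1+\sqrt2/30\big)_+,\qquad 0\leqslant t\leqslant1,$$
with vanishing first derivatives at $t=0$. Indeed, integration shows that this network interpolates and is smooth, with gradient $(9,9)$ at $(1,1)$. Omit the positive parts and pass to arc length. The resulting linear functions satisfy (3.1) at $O$ and at the midpoints. At a corner their values are $270\sqrt2$, $-540$, and $270\sqrt2$, so (3.1) holds there too. Thus Theorem 3.1 applies.

The network $F_0$ is not convex, because for small $t>0$
$$F_0(t/2,t/2)=27t^2+O(t^3)>\tfrac32\zeta t^2\geqslant F_0(t,0)=F_0(0,t).$$

Call a chord *outer* if its segment meets only one closed spoke $OV$. Its endpoints then lie on the two boundary edges at $V$. If $V$ is a midpoint, the chord lies in a side of the square, along which $F_0$ is convex. If $V$ is a corner, then $b$ lies on the outer half of the spoke. The tangent plane of $F_0$ at $V$ then equals $F_0$ at $b$ and does not exceed it at $a$ and $c$. In both cases
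$$\Delta_\omega F_0\geqslant0\qquad\text{for outer chords }\omega. \tag{3.10}$$

Let $F$ solve $(\mathbf P_\Omega)$, with $W$ and $\mu$ as in Theorem 3.1. Let $\Sigma$ be the closed set of chords with $\Delta_\omega F=0$, so that $\mu$ is concentrated on $\Sigma$. Suppose that $F$ has a convex $C^1$-extension $u$. By uniqueness $F$ is symmetric, and by averaging we may assume that $u$ is symmetric too. Then $u\geqslant0$, and on each spoke $\nabla u$ is a nonnegative multiple of the direction of that spoke.

On a chord in $\Sigma$ the function $u$ is affine, so $\nabla u$ is constant. If this constant is nonzero, the chord cannot meet two spokes. Hence
$$\text{each }\omega\in\Sigma\text{ is outer or lies in }\{u=0\}. \tag{3.11}$$

Let $\varphi(t)=F(t,0)$, and let $t_0\in[0,1)$ be its largest zero. Let $H$ vanish on $E$ outside the segment $\{(t,0):t_0<t\leqslant1\}$. On this segment let it be any $C^2$-function which vanishes near $t_0$ and at $1$. Then $H\in C_2^0(E)$, and (3.11) gives $\Delta_\omega H=0$ on $\Sigma$. Thus $\langle W,H''\rangle=0$ for all such $H$. It follows that $W=\xi(1-t)$ on $(t_0,1)$ for some constant $\xi$.

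Since $\varphi(t_0)=\varphi'(t_0)=0<\varphi(1)$, we have $\xi>0$. If $t_0>0$, then $\varphi''$ jumps at $t_0$, contrary to Theorem 3.1. Hence $t_0=0$. Symmetry and convexity now give
$$u(x,y)\geqslant\max\{u(x,0),u(0,y)\}>0\qquad\text{on }D\setminus\{O\}.$$

By (3.11) all chords in $\Sigma$ are outer. By (3.10), $F_0$ is feasible for $(\mathbf P_\Sigma)$, and it therefore solves that problem. But $F$ also solves $(\mathbf P_\Sigma)$, by the converse part of Theorem 3.1. Thus $F=F_0$, which is impossible because $F_0$ is not convex. So $F$ has no convex $C^1$-extension, and the infimum (3.8) is not attained.
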